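\documentclass[onecolumn,journal,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{^{\mathrm w}}
\newcommand{\tm}{^{\mathrm t}}

\begin{document}
\title{The Value of a Timer in Relay Selection with an Unknown Number of Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sensor network whose nodes sleep and wake asynchronously with period $T$, a node
holding a packet (the \emph{source}) must choose among \emph{relays} that appear one at a
time, each offering an independent and identically distributed bounded reward. The source
has only a prior, of finite support, on the number of relays, and minimizes its mean delay
subject to a target on the mean reward. Naveen and Kumar studied this problem with
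decisions confined to the wake-up instants. They left open the case in which the source
may also forward between wake-ups, that is, use a \emph{timer}. We determine how much a
timer can improve their optimum. With randomized policies allowed, and for every target
below the largest achievable mean reward, the optimal delay without a timer is at most
$\sqrt2$ times the optimal delay with one, and exceeds it by at most $T/4$. Examples with
uniform rewards and two-point priors show that neither constant can be reduced. We also
prove that a timer gives no gain, whatever the reward distribution, if and only if the
prior is \emph{ultra-log-concave}. This class contains the point masses and the truncated
Poisson and binomial priors.
\end{abstract}

\section{Introduction}
Consider an alarm packet travelling towards the sink of a wireless sensor network in which
the nodes save energy by sleeping. At each hop the node holding the packet waits for its
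neighbors to wake up, and learns the quality of each one as it does so. A longer wait
yields a better relay but delays the alarm. The node may not know how many neighbors it
has, since some may have failed or moved away.

Naveen and Kumar \cite{nk11} model this local problem as a partially observable Markov
decision process (POMDP) whose decision instants are the wake-up instants. A source that
declines to forward is then committed to wait for the next relay, or until the end of the
period if there is none. However, a long silence is evidence that few relays remain, and a
source with a timer could act on this evidence. The possibility is raised in a footnote in
\cite[Section III]{nk11} and left for future work. We ask for which priors the restriction
to wake-up instants loses anything, and how large the loss can be.

\subsection{Related Work}
\noindent\emph{\textbf{Relay selection problems:}}
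The case of a known number of relays is treated in \cite{nk10}. For an unknown number,
\cite{nk11} gives inner and outer bounds on the optimum stopping set and a simple threshold
heuristic. All these policies decide only at wake-up instants, so our lower bound applies
to each of them. Later work adds channel probing \cite{probing} and competition between
sources \cite{compete}.

\noindent\emph{\textbf{Continuous time search problems:}}
Stopping between offers has been studied when offers form a renewal process. Zuckerman
\cite{zuckerman} uses a new-better-than-used assumption, under which it is enough to stop
at offer times. Boshuizen and Gouweleeuw \cite{bg} treat general renewal processes, where
the optimal rule sets a deadline after each offer; see \cite{stadje} for a finite horizon.
Our recursion for the optimal timer policy is of this known type, and
Theorem~\ref{thm:ulc} is a counterpart of Zuckerman's condition for an arrival process
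about which the searcher learns.

\noindent\emph{\textbf{Comparisons between classes of stopping rules:}}
Selection from an unknown number of options goes back to Presman and Sonin \cite{ps};
Bruss and Samuels \cite{bs} study independent arrival times with losses based on ranks.
Das and Tsitsiklis \cite{dt} measure the value of learning that an offer has failed to
appear. Stopping restricted to random opportunities is studied in \cite{dekker}. Worst-case
ratio and difference bounds are the usual form of prophet inequalities; see \cite{allaart}
for random arrival times. We know of no earlier bound on the gain from a timer in the
model of \cite{nk11}. Postponing each timeout to the next wake-up gives only the constants
$2$ and $T/2$ (see Lemma~\ref{lem:count}).

\subsection{Our Contributions}
The following results hold for the model of Section~\ref{sec:model}, with randomized
policies and reward targets below the largest achievable mean reward.
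\begin{itemize}
\item A timer gives no gain for any reward distribution if and only if the prior is
ultra-log-concave (Section~\ref{sec:ulc}).
\item There are instances in which the ratio of the optimal delays without and with a
timer approaches $\sqrt2$, and instances in which their difference approaches $T/4$
(Section~\ref{sec:lower}).
\item The difference never exceeds $T/4$ (Section~\ref{sec:add}). The proof converts the
optimal timer policy into a policy without a timer by taking running maxima
(Section~\ref{sec:convert}).
\item The ratio never exceeds $\sqrt2$ (Section~\ref{sec:mult}). Here the converted policy
also abandons some searches, and we use the optimality of the timer policy to show that
little is lost by doing so.
\end{itemize}
The theorems are proved in the main sections. Proofs of most of the lemmas are in the
appendices.

\section{System Model}
\label{sec:model}
We use the model of \cite{nk11}. There are $N$ relays, where $\mathbb P(N=n)=p_n$ for
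$1\le n\le K$ and $p_K>0$. Given $N$, the wake-up instants are independent and uniform on
$(0,T)$, with order statistics $W_1<\dots<W_N$. At $W_k$ the source sees a reward $R_k$.
The rewards $R_1,R_2,\dots$ are independent copies of a bounded nonnegative variable $R$,
and are independent of $N$ and of the wake-up instants. The source knows $T$, the prior
and the law of $R$, but not $N$. The best relay so far stays awake, so forwarding after $k$
wake-ups earns $B_k=\max\{R_1,\dots,R_k\}$. Table~\ref{tab} lists the recurring notation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Description}\\\hline
$P(y)$, $P^{(k)}(y)$& $\sum_np_ny^n$ and its $k$th derivative\\\hline
$g(b)$& $\E[(R-b)_+]$, the mean improvement on $b$ from one more relay\\\hline
$\gamma_{\max}$& $\E[B_N]$, the largest achievable mean reward\\\hline
$s$, $y$& Time, and remaining time $y=1-s$, in units of $T$\\\hline
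$\nu$& $n+1$, when we condition on $N=n$\\\hline
$\delta$& $\sqrt2-1=0.41421\ldots$; note that $\delta^2=1-2\delta$\\\hline
\end{tabular}
\caption{Notation. Integrals without limits or a differential are over $s\in(0,1)$.}
\label{tab}
\end{table}

\section{The Sequential Decision Problem}
\label{sec:sdp}
\subsection{Policies and the Optimization Problem}
\begin{definition}
A \emph{timer policy} $\pi$ is a stopping time $D_\pi\in[W_1,T]$ for the observations of
the source and its private randomization. Its reward $R_\pi$ is the best reward seen by
time $D_\pi$. It is a \emph{wake-up policy} if $D_\pi\in\{W_1,\dots,W_N,T\}$.
\hfill$\blacksquare$
\end{definition}

For $\gamma<\gamma_{\max}$ and $\eta\ge0$, define, over wake-up policies,
\[
D\w(\gamma)=\inf\{\E[D_\pi]:\E[R_\pi]\ge\gamma\},\qquad
L\w(\eta)=\inf\E[D_\pi-\eta R_\pi].
\]
Define $D\tm(\gamma)$ and $L\tm(\eta)$ in the same way over timer policies. Thus
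$L\w(\eta)$ is the optimal cost of the POMDP in \cite{nk11}. Clearly $D\tm\le D\w$ and
$L\tm\le L\w$.

\begin{lemma}
\label{lem:lag}
Let $A>0$ and $B\ge0$. If $L\w(A\eta)\le AL\tm(\eta)+B$ for all $\eta\ge0$, then
$D\w(\gamma)\le AD\tm(\gamma)+B$ for all $\gamma<\gamma_{\max}$.
\end{lemma}
\begin{IEEEproof}
Since policies can be mixed, $D\w$ is convex. It is also finite and nondecreasing up to
$\gamma_{\max}$, so it has a subgradient $A\eta\ge0$ at $\gamma$. Then
$D\w(\gamma)-A\eta\gamma\le L\w(A\eta)\le A(D\tm(\gamma)-\eta\gamma)+B$.
\end{IEEEproof}

In the proofs we rescale time and rewards so that $T=\eta=1$, and write $L\w$ and $L\tm$.

\subsection{The Optimal Timer Policy}
Suppose that $k\ge1$ relays have woken up, the remaining time is $y$, and the best reward
is $b$. The posterior probability that $r$ relays remain is proportional to
\[
w_r=p_{k+r}\frac{(k+r)!}{r!}\,y^r,\qquad\text{where }\sum_rw_r=P^{(k)}(y).
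\]
The next wake-up therefore occurs at rate $\lambda_k(y)=P^{(k+1)}(y)/P^{(k)}(y)$. For a
policy started in this state, and given that $r$ relays remain, let $D_r$ be the mean
further delay, and let $V_r$ be the mean increase in the best reward minus $D_r$. Define
\[
H_k(y,b)=\max\sum_rw_rV_r,\qquad \bar H_k(y,b)=H_k(y,b)/P^{(k)}(y),
\]
where the maximum is over timer policies. We call $\bar H_k$ the \emph{value} of the state.

Between wake-ups the source observes only the passage of time, so a policy chooses a
deadline at each wake-up. Backward induction gives $H_K=0$ and
\begin{align}
I_k(y,b)&=\int_0^y\Big(g(b)P^{(k+1)}(u)-P^{(k)}(u)+\E[H_{k+1}(u,\max\{b,R\})]\Big)du,
\label{eq:I}\\
H_k(y,b)&=I_k(y,b)-\min_{0\le u\le y}I_k(u,b),\label{eq:H}\\
L\tm&=\E[W_1]-\E[R]-\int_0^1\E[H_1(y,R)]\,dy.\label{eq:L}
\end{align}
The policy $\pi^*$ that waits exactly as long as $H_k(y,b)>0$ is optimal. The corresponding
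quantities $H\w_k\le H_k$ and $L\w$ for wake-up policies obey the same equations, with the
minimum in \eqref{eq:H} taken over $u\in\{0,y\}$.

\subsection{Two Basic Lemmas}
\begin{lemma}
\label{lem:mono}
(a) Consider two distributions for the number of remaining relays, with the same $(y,b)$.
If the wake-up rate under the first is at least that under the second, at every time and
after every number of further wake-ups, then the first has at least as large a value.

(b) For $\pi^*$ started in any state, $\sum_rf_rw_rV_r\ge0$ for every nonnegative
nondecreasing sequence $(f_r)$.
\end{lemma}
\begin{IEEEproof}
A source with a timer can simulate a slower wake-up process. See Appendix~\ref{app:basic}.
\end{IEEEproof}

\begin{lemma}
\label{lem:count}
Suppose that exactly $r$ relays remain in time $y$, and that the best reward is $b$. For
any timer policy:

(a) $V_r\le\big(\frac{4(r+1)g(b)}{3y}-1\big)D_r$;

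(b) the mean time from stopping until the next wake-up, or until the end of the period if
there is none, is at most $y/(r+1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{lem:count}:} By part (b), postponing every timeout to the
next wake-up adds at most $\E[1/(N+1)]=\E[W_1]$ to the mean delay. This gives the
elementary constants $2$ and $T/2$.\hfill$\blacksquare$

\section{Priors for Which a Timer Does Not Help}
\label{sec:ulc}
\begin{definition}
The prior is \emph{ultra-log-concave} (cf.\ \cite{liggett}) if its support is an interval
of integers and $a_n=n!\,p_n$ satisfies $a_{n+1}^2\ge a_na_{n+2}$ for all $n\ge1$.
\hfill$\blacksquare$
\end{definition}

\begin{theorem}
\label{thm:ulc}
$L\w(\eta)=L\tm(\eta)$ for every reward law and every $\eta$ if and only if the prior is
ultra-log-concave. The same is true of the identity $D\w(\gamma)=D\tm(\gamma)$ for every
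reward law and every $\gamma<\gamma_{\max}$.
\end{theorem}
\begin{IEEEproof}
The second assertion follows from the first, by Lemma~\ref{lem:lag} and the relation
$L(\eta)=\inf_{\gamma<\gamma_{\max}}(D(\gamma)-\eta\gamma)$, valid in each class. We use
the identity $\lambda_k'=\lambda_k(\lambda_{k+1}-\lambda_k)$.

\emph{Sufficiency.} Convolution preserves log-concavity of sequences without internal
zeros \cite{hoggar}, so $P^{(k)}(y)=\sum_ra_{k+r}y^r/r!$ is log-concave in $k\ge1$. Hence
$\lambda_k(y)$ is nonincreasing in $k$, and therefore in $y$. By Lemma~\ref{lem:mono}(a),
$\bar H_k$ is nonincreasing in $k$. It is also nonincreasing in $b$.

Suppose that $H_k(y,b)=0$ with $y>0$ and $k<K$. By \eqref{eq:H}, the function
\begin{equation}
\label{eq:drift}
I_k'(u,b)/P^{(k)}(u)=\lambda_k(u)\big(g(b)+\E[\bar H_{k+1}(u,\max\{b,R\})]\big)-1
\end{equation}
is at most $0$ at $u=y$. In particular $\lambda_k(y)g(b)\le1$. For $u\ge y$ and $b'\ge b$,
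wherever $\bar H_{k+1}(u,b')$ is positive, its derivative in $u$ is
\[
\lambda_{k+1}(u)\big(g(b')+\E[\bar H_{k+2}(u,\max\{b',R\})]-\bar H_{k+1}(u,b')\big)-1
\le\lambda_k(y)g(b)-1\le0.
\]
Thus \eqref{eq:drift} is nonincreasing on $[y,1]$, and $H_k(\cdot,b)=0$ there.
Consequently, once $\pi^*$ decides to wait, it waits until the next wake-up or the end of
the period. It is a wake-up policy.

\emph{Necessity.} Each $\lambda_j$ is a rational function, so on some interval $(0,y_1]$
each is either nonincreasing or strictly increasing. If all are nonincreasing, then
$P^{(j)}(y)$ is positive and log-concave in $j\in\{1,\dots,K\}$, and letting $y\to0$ shows
that the prior is ultra-log-concave.

Otherwise, let $k$ be the least index for which $\lambda_k$ is strictly increasing, and
put $y_0=y_1/2$. Let $R$ equal $0$ with probability $q$ and a positive constant otherwise,
chosen so that $g(0)=1/\lambda_k(y_0)$. Then
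\[
I_j'(y,0)=P^{(j)}(y)\big(\lambda_j(y)/\lambda_k(y_0)-1\big)+qH_{j+1}(y,0).
\]
For small $q>0$ and $y\le y_1$ close to $y_1$, this gives
$I_k(y_0,0)<\min\{0,I_k(y,0)\}$, and hence $H_k(y,0)>H_k\w(y,0)$. For $j<k$ and $y\le y_1$
we have $\lambda_j(y)\ge\lambda_j(y_1)\ge\lambda_k(y_1)>\lambda_k(y_0)$. Both classes of
policies therefore continue, and
\[
(H_j-H_j\w)(y,0)=q\int_0^y(H_{j+1}-H_{j+1}\w)(u,0)\,du.
\]
The strict inequality near $y_1$ thus passes down to $j=1$, and \eqref{eq:L} gives
$L\tm<L\w$.
\end{IEEEproof}

\emph{Discussion of Theorem~\ref{thm:ulc}:} The truncated Poisson and binomial priors
simulated in \cite{nk11} are ultra-log-concave. So is a point mass, which confirms the
remark made there about known $N$. The uniform prior on $\{1,\dots,K\}$ with $K\ge3$ is
not. The two-point law in the proof can be replaced by a nearby law with a density, since
replacing $R$ by a coupled variable $R'$ changes each optimal cost by at most
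$K\E|R-R'|$.\hfill$\blacksquare$

\section{General Priors: Bounds on the Gain from a Timer}
\label{sec:bounds}
\subsection{Lower Bound}
\label{sec:lower}
\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $h\in(0,1)$. Let $R$ be uniform on $[0,1]$, and let $p_1=1-1/K$ and $p_K=1/K$. There
are targets $\gamma_K<\gamma_{\max}$ such that
\[
\limsup_{K\to\infty}D\tm(\gamma_K)\le\frac{1+h^2}{2}\,T,\qquad
\liminf_{K\to\infty}D\w(\gamma_K)\ge\frac{1+2h-h^2}{2}\,T.
\]
The ratio of these bounds is $\sqrt2$ at $h=\sqrt2-1$, and their difference is $T/4$ at
$h=1/2$.
\end{theorem}
\begin{IEEEproof}
Consider the timer policy that forwards at time $\max\{W_1,h\}$ if only one relay has
woken up by then, and otherwise waits until time $1$. Its mean delay is at most
$(1+h^2)/2+1/K$. Let $\gamma_K$ be its mean reward. It can miss the best relay only if
$N=K$ and $W_2>h$, so $0<\gamma_{\max}-\gamma_K\le(1-h)^{K-1}$.

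Now take a wake-up policy with mean reward at least $\gamma_K$. Let $f(s,b)$ be the
probability that it stops at the first wake-up when $(W_1,R_1)=(s,b)$. If $N=K$, such a
stop loses at least $g(b)=(1-b)^2/2$ in mean. Hence
\[
\int_0^1\!\!\int_0^1f(s,b)(1-s)^{K-1}\frac{(1-b)^2}{2}\,db\,ds\le(1-h)^{K-1}.
\]
For each $\zeta\in(0,h)$, the integral of $f$ over $[0,h-\zeta]\times[0,1-\zeta]$ is
therefore at most $2\zeta^{-2}\big(\frac{1-h}{1-h+\zeta}\big)^{K-1}$, which tends to $0$.
Given $N=1$, the mean delay is
$\frac12+\iint(1-f(s,b))(1-s)\,db\,ds\ge\frac12+h-\frac{h^2}2-o(1)$.
\end{IEEEproof}

\subsection{Converting a Timer Policy into a Wake-up Policy}
\label{sec:convert}
Fix $R_1$ and $R_2$. Let $S=\{s\in(0,1):H_1(1-s,R_1)>0\}$. For $s\in S$, let $m(s)$ be the
distance from $s$ to the left end of its component of $S$, and put $m=0$ off $S$. Then
$m(s)$ is the length of the set of first wake-up instants from which $\pi^*$ is still
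waiting at time $s$, if no second relay has appeared.

Let $\beta(s)\in[0,1]$ be a function that may depend on $R_1$ and $R_2$. The \emph{thinned
policy} $\pi^\beta$ follows $\pi^*$, except that at a second wake-up at time $s$ it is
forced to stop with probability $1-\beta(s)$. Let $d(s)\ge s$ be the deadline that $\pi^*$
sets at that wake-up, and put
\[
m_2(t)=\int_0^t\beta(s)m(s)\mathbf 1\{t<d(s)\}\,ds.
\]
Let $\bar m$ and $\bar m_2$ be the running suprema of $m$ and $m_2$. The functions $m(t)-t$
and $m_2(t)-\int_0^t\beta m$ are nonincreasing. Hence $\bar m$ and $\bar m_2$ are
Lipschitz, and the following hold almost everywhere: $\bar m'\in\{0,1\}$,
$\bar m_2'\le\beta m$, $m=\bar m$ where $\bar m'>0$, and $m_2=\bar m_2$ where
$\bar m_2'>0$.

\begin{definition}
The wake-up policy $\sigma$ acts as follows.
\begin{enumerate}
\item At $W_1=s$ it continues if and only if $\bar m'(s)=1$.
\item At $W_2=s$ it continues with probability $\bar m_2'(s)/\bar m(s)$.
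\item At $W_3=s$ it stops with probability $1-m_2(s)/\bar m_2(s)$. Otherwise it follows
$\pi^*$ from the current state, postponing any timeout to the next wake-up or the end of
the period.\hfill$\blacksquare$
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:convert}
Let $C>0$, $Q(\pi)=\E[D_\pi-CR_\pi]$ and $x=Cg(B_2)$. Then
$Q(\sigma)-Q(\pi^\beta)\le\E\big[\sum_np_n(X_n+Z_n)\big]$, where the expectation is over
$R_1$ and $R_2$, and
\begin{align*}
X_n&=n\int(\bar m-m)\,y^{n-2}\big(y-(n-1)x\big),\\
Z_n&=n(n-1)\int\Big((\bar m_2-m_2)\,y^{n-3}\big(y-(n-2)x\big)
+\mathbf 1\{n\ge3\}\,m_2\,y^{n-2}\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:convert}.
\end{IEEEproof}

To bound such integrals, define for $A\ge0$ and $B>0$
\begin{equation}
\label{eq:J}
J_n(A,B)=\nu\int_0^1(1-u)^{n-1}\big(A(1-u)-nBu\big)_+du
=A-B+B\Big(1+\frac A{nB}\Big)^{-n},
\end{equation}
and put $e_n=J_n(1,1)=(n/\nu)^n$. The function $J_n$ is convex and subadditive in $(A,B)$,
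and nonincreasing in $n$.

\begin{lemma}
\label{lem:level}
Let $s_u\ge u$ be the first time at which $\bar m$ reaches the level $u$.

(a) $m(s_u)=u$ for almost every $u$, and for bounded $f_1$ and $f_2\ge0$,
\[
\int(\bar mf_1-mf_2)\le\int_0^{\bar m(1)}\Big(\int_{s_u}^1f_1(s)\,ds-uf_2(s_u)\Big)du.
\]

(b) $\nu n\int(A\bar m-Bm)y^{n-1}\le J_n(A,B)$. For $n\ge2$ and $a\ge0$,
$\nu n\int(\bar m-m)(y-a)_+^{n-1}\le e_n(1-a)_+^\nu$.

(c) For $c\in[0,1]$ and $A>0$,
$6\int(\bar m_2-Am_2)\le6c\int\beta my+(1-c)^2/(2A)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:level}.
\end{IEEEproof}

\subsection{Upper Bound on the Difference}
\label{sec:add}
\begin{theorem}[Difference]
\label{thm:add}
For every prior and reward law, $L\w(\eta)\le L\tm(\eta)+T/4$ for all $\eta\ge0$, and
$D\w(\gamma)\le D\tm(\gamma)+T/4$ for all $\gamma<\gamma_{\max}$. In neither statement can
$1/4$ be reduced.
\end{theorem}
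\begin{IEEEproof}
Take $\beta=1$ and $C=1$ in Lemma~\ref{lem:convert}, and discard the terms in $x$. It
suffices to show that $X_n+Z_n\le1/4$. For $n=1$, we have $Z_1=0$ and $X_1\le e_1/2=1/4$ by
Lemma~\ref{lem:level}(b). For $n=2$, Lemma~\ref{lem:level}(c) with $c=1/2$ and $A=1$ gives
\[
3(X_2+Z_2)\le6\int(\bar m-m/2)y+\tfrac18\le J_2(1,\tfrac12)+\tfrac18=\tfrac34.
\]
For $n\ge3$, integration by parts gives
$Z_n\le n\int\bar m_2'y^{n-1}\le n\int my^{n-1}$, so that
$X_n+Z_n\le n\int sy^{n-1}=1/\nu\le1/4$. The remaining assertions follow from
Lemma~\ref{lem:lag} and Theorem~\ref{thm:lower}.
\end{IEEEproof}

\subsection{Upper Bound on the Ratio}
\label{sec:mult}
From now on $C=\sqrt2$, so that $x=\sqrt2\,g(B_2)$. When $x$ is large, the additional
relays seen by $\sigma$ pay for enough of its additional delay. When $x$ is small they do
not, and we thin the policy after long waits.

\begin{definition}
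\label{def:beta}
If $x>1/7$, let $\beta=1$ and $\rho=\delta$. If $x\le1/7$, let
\[
\ell=2x,\qquad\beta_0=\frac{1+3\ell}4,\qquad\tau=\frac y{1-\min\{m,1/3\}}\in[0,1],
\]
and let $(\beta,\rho)=(1,\delta^2)$ where $m\le\ell$, and
$(\beta,\rho)=\big(1-(1-\beta_0)\tau,\ \delta^2(1-\tau)\big)$ where $m>\ell$.
\hfill$\blacksquare$
\end{definition}

Below, $w_r$, $V_r$ and $D_r$ refer to $\pi^*$ started at a second wake-up at time $s$. In
particular $w_{n-2}=p_nn(n-1)y^{n-2}$.

\begin{lemma}[Thinning]
\label{lem:thin}
$\displaystyle\sqrt2\int m(1-\beta)\sum_rw_rV_r\le\int m(\delta\beta-\rho)\sum_rw_rD_r$.
\end{lemma}
\begin{IEEEproof}
We differentiate $H_2$ in the remaining time and apply Lemmas~\ref{lem:mono}(b) and
\ref{lem:count}(a). See Appendix~\ref{app:thin}.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{lem:thin}:} If $g(B_2)$ is small, a late second wake-up is
valuable only because very many relays may remain. That possibility has much more weight
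after an early second wake-up, and an optimal policy then spends time pursuing it. The
factor $\sqrt2$ allows us to exceed this time by a fraction $\delta$. The lemma says that
this allowance covers the value of the abandoned searches, with a fraction $\rho$ to
spare.\hfill$\blacksquare$

\begin{lemma}
\label{lem:F}
For every $n\ge1$ and all $R_1$ and $R_2$,
\[
F_n:=\nu\Big(X_n+Z_n-\delta n\int my^{n-1}-n(n-1)\int\rho my^{n-2}D_{n-2}\Big)\le\delta,
\]
where the last term is absent if $n=1$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:level} reduces the claim to explicit inequalities in $x$. See
Appendix~\ref{app:F}.
\end{IEEEproof}

\begin{theorem}[Ratio]
\label{thm:mult}
For every prior, every reward law and every $\gamma<\gamma_{\max}$,
\[
D\w(\gamma)\le\sqrt2\,D\tm(\gamma).
\]
The constant $\sqrt2$ cannot be reduced.
\end{theorem}
\begin{IEEEproof}
We have $\sqrt2L\tm=Q(\pi^*)+\delta\E[D_{\pi^*}]$, and
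\begin{align*}
\E[D_{\pi^*}]&=\E\Big[\sum_np_n\Big(\frac1\nu+n\int my^{n-1}\Big)+\int m\sum_rw_rD_r\Big],\\
Q(\pi^\beta)-Q(\pi^*)&=\E\Big[\int m(1-\beta)\sum_rw_r(\sqrt2V_r+\delta D_r)\Big].
\end{align*}
Combining these identities with Lemmas~\ref{lem:convert}, \ref{lem:thin} and \ref{lem:F}
gives
\[
Q(\sigma)-\sqrt2L\tm\le\E\Big[\sum_np_n\frac{F_n-\delta}{n+1}\Big]\le0.
\]
Hence $L\w(\sqrt2\eta)\le\sqrt2L\tm(\eta)$ for every $\eta$, and Lemma~\ref{lem:lag}
applies. Sharpness follows from Theorem~\ref{thm:lower}.
\end{IEEEproof}

\section{Conclusion}
We have settled how much is lost, in the relay selection problem of \cite{nk11}, by taking
decisions only at wake-up instants. Nothing is lost for an ultra-log-concave prior, and
something is lost for every other prior under a suitable reward law
(Theorem~\ref{thm:ulc}). The worst-case ratio of the optimal delays is $\sqrt2$ and their
worst-case difference is $T/4$ (Theorems~\ref{thm:lower}--\ref{thm:mult}). In our extremal
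examples there is usually a single relay, and the target is very close to
$\gamma_{\max}$. We have not determined the worst-case ratio when the number of relays is
known to be large.

\appendices
\section{Proofs of Lemmas in Section~\ref{sec:sdp}}
\label{app:basic}
\subsection{Proof of Lemma~\ref{lem:mono}}
(a) We use the standard coupling of birth processes (see \cite{whitt}; related results for
POMDPs are in \cite{lovejoy}). A source facing the first process simulates the second as
follows. While the two counts are equal, it copies each real wake-up with probability
equal to the ratio of the two rates. While the simulated count is smaller, it generates
simulated wake-ups privately at the required rate. The $i$th simulated relay receives the
reward of the $i$th real relay, which has already been seen. The simulation has the law of
the second process. Stopping when the optimal policy for that process stops gives the same
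delay and at least the same reward.

(b) For small $\epsilon>0$ let $w_r'=(1-\epsilon f_r)w_r$. The ratio $w_r/w_r'$ is
nondecreasing in $r$ on the common support, and remains so after conditioning on any
history. The wake-up rate is the posterior mean number of remaining relays divided by the
remaining time, so it is no larger under $w'$ than under $w$. By (a),
\[
\sum_rw_r'V_r\le\bar H_k\sum_rw_r'\le H_k=\sum_rw_rV_r,
\]
which is the claim.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:count}}
(a) Let $i$ and $u$ be the current number of remaining relays and the current remaining
time, so that $i$ falls by one at rate $i/u$. Put $M=u/(i+1)$ and $M_0=y/(r+1)$. For
$i\ge1$ the process $iM$ has drift $-1$, and $iM^4$ has drift
\[
iu^3\Big(\frac{i-1}{i^4}-\frac{i+4}{(i+1)^4}\Big)\le0,
\]
because $i^4(i+4)-(i-1)(i+1)^4=i^4-2i^3+2i^2+3i+1>0$. Both processes vanish when $i=0$. At
the stopping time, therefore, $\E[iM]\ge rM_0-D_r$ and $\E[iM^4]\le rM_0^4$. Since
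$M\le\frac34M_0+M^4/(4M_0^3)$, we obtain
\[
rM_0-D_r\le\tfrac34M_0\E[i]+\tfrac14rM_0.
\]
Thus the mean number of relays seen, $r-\E[i]$, is at most $4D_r/(3M_0)$. Each of them
raises the best reward by at most $g(b)$ in conditional mean, which proves (a).

(b) Given the history at the stopping time, the gaps into which the remaining relays
divide the remaining time are exchangeable. The first has the same mean as the last. The
last is at most the final gap of the original interval, whose mean is
$y/(r+1)$.\hfill$\blacksquare$

\section{Proofs of Lemmas in Section~\ref{sec:bounds}}
\subsection{Proof of Lemma~\ref{lem:convert}}
\label{app:convert}
Given $N=n$, the density of $k$ wake-ups at specified instants before $s$, and no others
before $s$, is $\frac{n!}{(n-k)!}y^{n-k}$. It does not depend on those instants. The
probability that a policy is waiting at time $s$ after $k$ wake-ups is this density times
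the volume of the histories on which it is waiting, weighted by its randomization. For
$k=1,2$ these volumes are $m$ and $m_2$ under $\pi^\beta$. Under $\sigma$ they are $\bar m$
and $\bar m_2$, by steps 1 and 2.

Additional waiting after $k\le2$ wake-ups costs $1$ per unit time. It produces wake-ups at
rate $(n-k)/y$. Each improves the reward by $g(B_k)\ge g(B_2)$ in mean, since the volume
at stage $k$ does not depend on $R_{k+1}$. This gives $X_n$ and the first term of $Z_n$.

By step 3, both policies follow $\pi^*$ from a third wake-up at time $s$ with the same
density $n(n-1)(n-2)y^{n-3}m_2$. From there $\sigma$ earns at least as much reward, and by
Lemma~\ref{lem:count}(b) its mean delay is larger by at most $y/(n-2)$. This gives the
second term of $Z_n$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:level}}
\label{app:level}
(a) We have $\bar m(s)=\int_0^{\bar m(1)}\mathbf 1\{s_u\le s\}\,du$ and
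$m\ge\bar m\bar m'$. Apply Fubini's theorem to the first term, and substitute
$u=\bar m(s)$ in the second.

(b) By (a), the first integral is at most $\nu\int y^{n-1}(Ay-nBu)_+\,du$, evaluated at
$y=1-s_u\le1-u$. The integrand is nondecreasing in $y$, which gives \eqref{eq:J}. The same
argument with $(y-a)_+$ in place of $y$, followed by rescaling $u$ by $1-a$, gives the
second bound.

(c) Let $t_u$ be the first time at which $\bar m_2$ reaches $u$. Then
$\int\bar m_2=\int(1-t_u)\,du$. Since $\bar m_2'(s)\le s$, we also have
$\int m_2\ge\int\bar m_2\bar m_2'/s=\int(u/t_u)\,du$. By the arithmetic-geometric mean
inequality,
\[
\int\big((1-c)\bar m_2-Am_2\big)\le\int_0^\infty\big(1-c-2\sqrt{A(1-c)u}\big)_+du
=\frac{(1-c)^2}{12A}.
\]
Finally, $\int\bar m_2=\int\bar m_2'y\le\int\beta my$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}
If $x>1/7$, both sides vanish. They also vanish if $x=0$, since $\pi^*$ then stops at the
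second wake-up. So let $0<x\le1/7$, and put $\xi=4g(B_2)/3$ and $H(y)=H_2(y,B_2)$.

\emph{Step 1: a general inequality.} Rescale the remaining time to length $1$. For a fixed
rescaled policy, the mean reward given $r$ does not depend on $y$, $D_r$ is proportional to
$y$, and $w_r$ is proportional to $y^r$. Hence $H$ is a maximum of polynomials with bounded
degrees and coefficients, and is Lipschitz. Wherever it is differentiable, its derivative
equals that of a maximizing polynomial, so
\[
\frac d{dy}\big(yH(y)\big)=\sum_rw_r\big((r+1)V_r-D_r\big).
\]
Let $\alpha(m)$ be Lipschitz and positive for $m>0$. On each component of $S$, the
nonnegative function $m\alpha(m)\,yH(y)$ starts at $0$, and $m$ has slope $1$. The integral
of its derivative in $s$ is thus nonnegative. Adding this integral, and putting
$a=1-\beta+\frac ym\frac{d(m\alpha)}{dm}$, we get
\[
\int m(1-\beta)H\le\int m\sum_rw_r\Big(\big(a-(r+1)\alpha\big)V_r+\alpha D_r\Big).
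\]
By Lemma~\ref{lem:mono}(b) with $f_r=((r+1)\alpha-a)_+$, we may replace the coefficient of
$V_r$ by its positive part. Now use $V_r\le((r+1)\xi/y-1)D_r$ from
Lemma~\ref{lem:count}(a), and maximize the resulting quadratic in $r+1$. This gives
\[
\int m(1-\beta)H\le\int m\,\varepsilon\sum_rw_rD_r,\qquad
\varepsilon=\alpha+\frac{(a-\phi y)_+^2}{4\phi y},\quad\phi=\frac\alpha\xi.
\]
It remains to choose $\alpha$ so that $\sqrt2\,\varepsilon\le\delta\beta-\rho$. Take
\[
\alpha(m)=c\,\ell\min\{m/\ell,1\}^3,\qquad c=\delta/\sqrt2,
\]
and write $\omega=\ell/\xi=3/\sqrt2$. Recall that $\ell\le2/7$ and $y\le1-m$.

\emph{Step 2: the case $m\le\ell$.} Put $v=m/\ell$. Then $a=4cv^2y$ and
$\phi=c\omega v^3$, so
\[
\sqrt2\,\varepsilon\le\delta\big(\ell v^3+(1-\ell v)A(v)\big),\qquad
A(v)=\frac{v(4-\omega v)^2}{4\omega}.
\]
We need the expression in parentheses to be at most $1-\delta=0.5857\ldots$. The function
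$A$ is concave on $[0,1]$, with maximum $64/(27\omega^2)<0.53$. Its tangent at $1$ gives
$A(v)\le0.94-0.523v$. For $v\le0.72$ the expression is a convex combination of $v^2$ and
$A(v)$, so it is below $0.53$. For $v\ge0.72$ it is affine in $\ell$ and below $0.53$ at
$\ell=0$. At $\ell=2/7$ it is at most $\frac27v^3+(1-\frac27v)(0.94-0.523v)$. This is
convex in $v$, and is below $0.555$ at $v=0.72$ and below $0.584$ at $v=1$.

\emph{Step 3: the case $m>\ell$.} Here $\alpha=c\ell$ and $\phi=c\omega$. For fixed $m$,
the quantities $\varepsilon$, $\beta$ and $\rho$ are affine in $\tau$, so it suffices to
check $\tau=0$ and $\tau=1$. At $\tau=0$ the requirement is
$\delta\ell\le\delta-\delta^2$, which holds. At $\tau=1$ we have $y=1-\min\{m,1/3\}$, and
the requirement is
\begin{equation}
\label{eq:late}
\Big(\tfrac34(1-\ell)+\frac{c\ell y}m-c\omega y\Big)_+^2\le c^2\omega\,y(1-\ell),\qquad
c^2\omega=0.1819\ldots.
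\end{equation}
For $m\ge1/3$ the left side decreases in $m$ and the right side is constant. For
$\ell\le m\le1/3$ the left side is convex in $m$ and the right side is affine. So we need
only check $m=\ell$ and $m=1/3$.

At $m=\ell$, \eqref{eq:late} holds because $(\frac34+c-c\omega)^2<0.178$. At $m=1/3$ it
follows from $(0.336-0.164\ell)^2\le0.121(1-\ell)$. This holds at $\ell=0$ and at
$\ell=2/7$, and hence in between by convexity.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:F}}
\label{app:F}
For $n=1$, $F_1=2\int(\bar m-\sqrt2m)\le J_1(1,\sqrt2)=\delta$.

For $n=2$ and $x>1/7$, we have $\int mD_0=\int m_2$. Lemma~\ref{lem:level}(c) with
$c=\delta$ and $A=\sqrt2$, followed by Lemma~\ref{lem:level}(b), gives
\[
F_2\le6\int(\bar m-m)(y-x)+\frac{(1-\delta)^2}{2\sqrt2}
\le\frac49\Big(\frac67\Big)^3+0.122<\delta.
\]
In the remaining cases put $z=(n-1)x$ and $q=(1-x)_+^{n-1}\le e^{-z}$. We use the tangent
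inequality
\begin{equation}
\label{eq:tan}
y^{j-1}(y-ja)\le(y-a)_+^j,\qquad j\ge1,\ a\ge0.
\end{equation}

\emph{Step 1: eliminating $m_2$.} Let $n\ge3$, and put $y_d=1-d(s)$. Counting only the
delay before the third wake-up gives $(n-1)y^{n-2}D_{n-2}\ge y^{n-1}-y_d^{n-1}$. Also
$(\bar m_2-m_2)(t)\le\int_0^t\beta m\mathbf 1\{d(s)\le t\}\,ds$. By \eqref{eq:tan} and
Fubini's theorem,
\[
Z_n\le n\int\beta m\big((y_d-x)_+^{n-1}+y^{n-1}-y_d^{n-1}\big).
\]
Since $(y_d-x)_+^{n-1}\le qy_d^{n-1}$, we obtain
\begin{equation}
\label{eq:star}
F_n\le\nu n\int\Big((\bar m-m)y^{n-2}(y-z)+(\theta-\delta)my^{n-1}\Big)
+\frac{\mathbf 1\{n=2\}}{128},
\end{equation}
with $\theta=\max\{\beta q,\beta-\rho\}$. For $n=2$, \eqref{eq:star} holds with
$\theta=\frac78\beta$, by Lemma~\ref{lem:level}(c) with $c=7/8$ and $A=1$.

Let $\kappa=\delta$ if $n\ge3$, and $\kappa=\frac78-\delta$ if $n=2$. By \eqref{eq:tan},
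$y^{n-2}(y-z)\le\kappa y^{n-1}+(1-\kappa)(y-\frac x{1-\kappa})_+^{n-1}$. Hence, by
Lemma~\ref{lem:level}(b),
\begin{equation}
\label{eq:split}
F_n\le U_n+\nu n\int\big(\kappa\bar m-(\kappa+\delta-\theta)m\big)y^{n-1},\qquad
U_n=(1-\kappa)e_n\Big(1-\frac x{1-\kappa}\Big)_+^\nu+\frac{\mathbf 1\{n=2\}}{128}.
\end{equation}
If $n\ge3$ and $x>1/7$, then $\theta\le36/49$, so
$F_n\le U_3+J_3(\delta,0.093)\le0.081+0.328<\delta$. From now on $x\le1/7$.

\emph{Step 2: eliminating $m$.} For $n=2$ let $\mu=\frac78(1-\beta_0)$. For $n\ge3$ let
$\mu$ be any number with $0.364\le\mu\le2\delta-\beta_0$; this range is nonempty because
$\beta_0\le13/28$. In both cases $n\mu\ge2\kappa$. Put
\[
G=\nu n\int_0^\ell u(1-u)^{n-1}du=1-(1-\ell)^n(1+n\ell).
\]
We claim that
\begin{align}
F_n&\le U_n+J_n(\kappa,\mu)+\mu G&&\text{if $n=2$ or $q\le2\delta$},\label{eq:B}\\
F_n&\le J_n(1-z,\,1-z-\delta+\mu)+\big(\mu+(q-2\delta)_+\big)G
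&&\text{if $n\ge3$ and $z\le1-\delta$}.\label{eq:A}
\end{align}
By Definition~\ref{def:beta}, $\beta-\rho$ equals $2\delta$ where $m\le\ell$, and
$2\delta-(2\delta-\beta_0)\tau$ where $m>\ell$. Under the hypothesis of \eqref{eq:B},
therefore, $\kappa+\delta-\theta$ is nonnegative everywhere and at least $\mu\tau$ where
$m>\ell$. Lemma~\ref{lem:level}(a) bounds the integral term in \eqref{eq:split} by
\[
\nu\int y^{n-1}\big(\kappa y-nu(\kappa+\delta-\theta)\big)\,du,\qquad y=1-s_u\le1-u.
\]
For $u>1/3$ we have $\tau=3y/2$, and the integrand is at most $0$. For $\ell<u\le1/3$ we
have $\tau=y/(1-u)$, and it is at most $(1-u)^{n-1}(\kappa(1-u)-n\mu u)_+$. For $u\le\ell$
it exceeds this last expression by at most $\mu nu(1-u)^{n-1}$. This proves \eqref{eq:B}.

For \eqref{eq:A}, put $k=1-z$ and use $y-z\le ky$ in \eqref{eq:star}. This gives
$F_n\le\nu n\int(k\bar m-(k+\delta-\theta)m)y^{n-1}$. We have $q\le k+\delta$: either
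$z\le\delta$ and $k+\delta\ge1$, or $q\le e^{-\delta}<2\delta\le k+\delta$. Hence
$k+\delta-\theta\ge k-\delta-(q-2\delta)_+\ge0$ everywhere. Where $m>\ell$, the function
$k+\delta-\theta$ is concave in $\tau$ and at least $k-\delta+\mu$ at $\tau=1$, so it is at
least $(k-\delta+\mu)\tau$. Since $n(k-\delta+\mu)\ge2k$, the same three ranges of $u$
give \eqref{eq:A}.

\emph{Step 3: bounds on $G$.} We have $G=\mathbb P(Y\ge2)$ and
$\ell\,dG/d\ell=2\mathbb P(Y=2)$, where $Y$ is binomial with parameters $\nu$ and $\ell$.
Suppose that $z\le0.6$ and $\ell\le0.3$. Then $\mathbb P(Y=i+1)/\mathbb P(Y=i)$ is at most
$4/7$ for $i=2$, and at most $3/7$ for $i\ge3$. Hence $G\le2\mathbb P(Y=2)$, so $G/\ell$ is
nondecreasing in this range. Moreover, for fixed $z$ and $\ell=2z/(n-1)$, the quantity
$1-G=(1-\ell)^{n-1}(1+2z-n\ell^2)$ increases with $n$. Evaluating $G$ at
$(n,\ell)=(3,0.18)$, $(3,\frac27)$, $(4,0.2)$, $(4,\frac27)$ and $(5,0.3)$ therefore gives
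\begin{align*}
n=3:&\quad G\le1.68x\ \text{ if }x\le0.09,&& G\le2.27x\ \text{ if }x\le1/7;\\
n\ge4:&\quad G\le0.88z\ \text{ if }z\le0.3,&& G\le1.032z\ \text{ if }z\le0.6,\ x\le1/7.
\end{align*}

\emph{Step 4: the cases.} All values of $J_n$ below come from \eqref{eq:J}.
\begin{enumerate}
\item \emph{$n=2$.} Here $\mu G=\frac{21}{32}\ell^2(1-\ell)(3-2\ell)\le0.651x$, because
$\ell(1-\ell)(3-2\ell)$ increases on $[0,2/7]$. After this replacement the right side of
\eqref{eq:B} is convex in $x$. It is below $0.412$ at $x=0$ and below $0.399$ at $x=1/7$.

\item \emph{$n=3$ and $0.09\le x\le1/7$.} Then $q\le0.8281<2\delta$, and \eqref{eq:B} with
$\mu=0.364$ gives $F_3\le0.2472(1-1.707x)^4+0.189+0.827x$. This is convex in $x$ and below
$0.391$ at both ends.

\item \emph{$n=3$ and $x\le0.09$.} Use \eqref{eq:A} with $\mu=2\delta-\beta_0$. The term
$J_3$ is convex in $x$, and is at most $0.383$ at $x=0$ and $0.3385$ at $x=0.09$. So it is
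at most $0.383-0.49x$. The coefficient of $G$ is $\max\{q,2\delta\}-\beta_0\le0.75-3.4x$.
Hence $F_3\le0.383+0.77x-5.7x^2<0.41$.

\item \emph{$n\ge4$ and $z\le0.3$.} Then $\beta_0\le0.4$, and we take $\mu=\delta$ in
\eqref{eq:A}. We have $(q-2\delta)_+\le(0.172-0.9z)_+$ and $G\le\nu n\ell^2/2\le4.45z^2$,
so $(q-2\delta)_+G\le0.037z$. Since $e_4=0.4096$,
\[
F_n\le e_4(1-z)+(0.88\delta+0.037)z\le e_4<\delta.
\]

\item \emph{$n\ge4$ and $0.3<z\le1-\delta$.} Then $q<2\delta$. By \eqref{eq:A} with
$\mu=0.364$ and subadditivity,
\[
F_n\le J_4(\delta,0.364)+e_4(1-\delta-z)+0.376z\le0.424-0.0336z<0.414.
\]

\item \emph{$n\ge4$ and $z>1-\delta$.} Then $y-z\le\delta y$ and $\theta\le2\delta$, so
\eqref{eq:star} gives $F_n\le\delta\nu n\int\bar my^{n-1}\le\delta$.
\end{enumerate}
In every case $F_n\le\delta$.\hfill$\blacksquare$

\end{document}
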